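\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Free Energy Universality in Tensor Estimation\\ without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Gaussian universality for the estimation of an order-$p$ tensor in dimension $n$ from dependent observations. For additive noise with any positive density, suppose that the log-likelihood has a uniform quadratic expansion with quadratic term $O(n)$ and error $o(n)$. We show that this alone forces the free energy to concentrate at its Gaussian value, even when the prior, signal strength and temperature are mismatched. The expansion holds for every noise with Lipschitz score whose law is invariant under sign changes of blocks of $o(n^{p-1})$ entries.

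For $p\ge3$, this covers all orthogonally invariant matrix ensembles with Lipschitz score. We also treat white Gaussian noise plus an arbitrary bi-orthogonally invariant matrix whose two dimensions are much larger than $n$. With no condition on the spectrum, the mutual information is asymptotically that of the white Gaussian model at the empirical Fisher information. Both conclusions for invariant noise fail when $p=2$.
\end{abstract}

\section{Introduction}

Exact formulas for the limits of tensor estimation are usually derived under Gaussian noise. Universality theorems extend them to other models by showing that the free energy depends on the noise through only a few parameters.

Zou and Reeves~\cite{ZR} proved such a theorem for tensors of every order. They assume that the observations are independent, that the first moments of a score statistic match those of a Gaussian, and that the remainder in a quadratic expansion of the log-likelihood is uniformly small. They leave dependent observations as an open problem, and single out orthogonally invariant matrix ensembles.

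Dependence creates two difficulties. The Lindeberg argument replaces one observation at a time and no longer applies. Moreover, for matrices, the predicted formulas under invariant noise involve the whole noise spectrum~\cite{BCMX,CSB}, so universality itself is in doubt. We show that the Lindeberg step can be dispensed with, and that higher-order tensors behave differently from matrices.

\subsection{Overview of Contributions}

Theorem~\ref{thm:main} derives universality from a uniform quadratic expansion of the true log-likelihood. It assumes no independence, moments, smoothness or concentration, and the quadratic term may be random. The Gaussian behavior of the linear term comes from the fact that likelihood ratios have mean one.

Theorem~\ref{thm:sign} proves the expansion for additive noise with Lipschitz score under either of two conditions. The main one is invariance under sign changes of blocks of $o(n^{p-1})$ entries. The dependence within and between blocks is otherwise unrestricted.

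We then turn to noise that is orthogonally invariant when arranged as a matrix. For $p\ge3$ and Lipschitz score, the free energy is Gaussian (Theorem~\ref{thm:orth}). If the noise has a white Gaussian component and both matrix dimensions are much larger than $n$, the mutual information is Gaussian with no further assumption (Theorem~\ref{thm:mi}). The entire spectrum then matters through one number. Proposition~\ref{prop:two} gives counterexamples to both statements for $p=2$.

\subsection{Related work}

For independent observations, universality was established in the matched matrix setting in~\cite{KXZ,DAM,GKKZ1} and under mismatch in~\cite{GKKZ2,GJK}. Tensor versions appear in~\cite{SS,ZR}. The Gaussian tensor model is solved for product priors in~\cite{LML}.

Replica predictions for spiked matrices in invariant noise are given in~\cite{BCMX,CSB}, and rigorous results for the related spin glasses in~\cite{FMWW,OAI}. These all concern $p=2$. Gurau~\cite{Gurau} showed that large classes of invariant tensor ensembles have asymptotically Gaussian moments of fixed order. The free energy involves deviations of probability $e^{-cn}$, which such moments do not determine.

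Several ideas below have earlier sources. Theorem~\ref{thm:main} is an exponential-scale counterpart of Le Cam's principle that a locally quadratic likelihood with stable information must be (mixed) normal~\cite{LY}. Spin glasses with dependent disorder were compared with Gaussian ones by integration by parts in~\cite{NPV}. Our Lemma~\ref{lem:cm} uses the same interpolation, but needs only finite shifts that are accurate to $o(n)$. Theorem~\ref{thm:sign} uses Chatterjee's way of deriving concentration from a Stein identity~\cite{Cha}. The role of Fisher information for weak signals is classical~\cite{PPV}, and the decoupling effect of random rotations was proposed in~\cite{Reeves}. The interpolation for Theorem~\ref{thm:mi} is modeled on that for generalized linear models~\cite{BKMMZ}.

\section{Problem Formulation}

\subsection{Tensor Estimation with Dependent Observations}

Fix $p\ge2$ and let $N=n^p$. We write $x\cdot y$ and $|x|$ for the entrywise inner product and Euclidean norm, $\|x\|_\infty$ for the largest absolute entry, and $\|x\|$ for the operator norm of a matrix. As in~\cite{ZR}, let $\Theta_n=[-1,1]^n$ and
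\[
\eta(\theta)=n^{\frac{1-p}{2}}\theta^{\otimes p}\in\R^N ,
\]
so that $|\eta(\theta)|^2\le n$. For a fixed $A\ge1$, define
\[
T_n=\{c\,\eta(\theta)+c'\eta(\theta'):\ \theta,\theta'\in\Theta_n,\ |c|,|c'|\le A\}.
\]

\smallskip\noindent\textbf{Data Distribution:}
For $t\in T_n$, the whole data set $X_t$ has a positive density $p_n(\cdot\mid t)$ with respect to a common measure. No product structure is imposed. The variables $X_t$ are realized on one probability space, in any jointly measurable way. We observe $X_{t_*}$, where $t_*=a_*\eta(\theta_*)$ and $|a_*|\le A$.

The main example is \emph{additive noise}: $X_t=t+Z$, where $Z$ has a positive density $e^{-U}$ on $\R^N$. We call $\nabla U$ the score when it exists.

\smallskip\noindent\textbf{Statistical Model:}
Let $\ell(u,x)=\log[p_n(x\mid u)/p_n(x\mid0)]$. Given a prior $\pi$ on $\Theta_n$, a postulated strength $|a|\le A$ and an inverse temperature $\beta>0$, the free energy is the random variable
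\[
F_n=\frac1n\log\int e^{\beta\ell(a\eta(\theta),X_{t_*})}\,\pi(\dd\theta).
\]
Thus the prior, strength and temperature may be wrong, while the family of densities is known.

\smallskip\noindent\textbf{Matched Setting:}
Here $a=a_*$, $\beta=1$ and $\theta_*\sim\pi$. The mutual information is then $\E[\ell(t_*,X_{t_*})-nF_n]$.

\subsection{Gaussian Comparison}

\noindent\textbf{Comparison Data Distribution:}
For a positive semidefinite $N\times N$ information matrix $K$, we observe $\xi+Kt_*$ with $\xi\sim\normal(0,K)$.

\smallskip\noindent\textbf{Comparison Statistical Model:}
The log-likelihood is $g_K(u,y)=u\cdot y-\frac12u\cdot Ku$, and
\[
F_n^G(K)=\frac1n\E_\xi\log\int e^{\beta g_K(a\eta(\theta),\,\xi+Kt_*)}\,\pi(\dd\theta).
\]
When $K$ is random, it is held fixed in this expectation. Taking $K=\Id$ and varying $(a_*,a,\beta)$ gives the comparison models of~\cite{ZR}.

\smallskip\noindent\textbf{Matched Setting:}
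For $\theta\sim\pi$ and an independent $G\sim\normal(0,\Id)$, write $I_n^G(\lambda)=I(\theta;\sqrt\lambda\,\eta(\theta)+G)$.

\section{Main Results}

The parameters $p,A,a_*,a,\beta$ are fixed as $n\to\infty$. The densities and the prior may depend arbitrarily on $n$.

\begin{assumption}\label{ass:1}
There are a random vector $S\in\R^N$ and a random positive semidefinite matrix $K$ such that:
\begin{enumerate}[label=1.\arabic*,leftmargin=*]
\item\label{a:rem} \textbf{Remainder condition.}
\[
\sup_{t,u\in T_n}\big|\ell(u,X_t)-g_K(u,S+Kt)\big|=o_P(n).
\]
\item\label{a:scale} \textbf{Scaling.} $\sup_{\theta\in\Theta_n}\eta(\theta)\cdot K\eta(\theta)=O_P(n)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:1}, for every $\delta>0$,
\[
\sup_{\theta_*,\,\pi}\ \P\big(|F_n-F_n^G(K)|>\delta\big)\to0 .
\]
More precisely, suppose that on an event $\cE$ the suprema in \ref{a:rem} and \ref{a:scale} are at most $n\delta_n$ and $Mn$, where $M$ is fixed and $1/n\le\delta_n\to0$. Then, for large $n$ and uniformly in $(\theta_*,\pi)$,
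\begin{equation}\label{eq:rate}
\E\big[1_\cE\,|F_n-F_n^G(K)|\big]\lesssim\sqrt{\delta_n}\,\log(1/\delta_n).
\end{equation}
\end{theorem}

Nothing is assumed about the law of $S$. In particular, $K$ need not be its covariance. For additive noise we have $\ell(u,X_t)=U(Z+t)-U(Z+t-u)$, so \ref{a:rem} follows from
\begin{equation}\label{eq:taylor}
\sup_{t\in T_n'}\big|U(Z+t)-U(Z)-S\cdot t-\tfrac12t\cdot Kt\big|=o_P(n),
\end{equation}
where $T_n'=T_n-T_n$.

\subsection{Controlling the Remainder via Symmetry}

For a block $B\subset[n]^p$, let $z_B$ be the tensor that equals $z$ on $B$ and vanishes elsewhere.

\begin{assumption}\label{ass:2}
The noise is additive, $\nabla U$ is $L$-Lipschitz with $L$ independent of $n$, and \emph{one} of the following holds:
\begin{enumerate}[label=2.\arabic*,leftmargin=*]
\item\label{a:sign} \textbf{Sign symmetry.} There is a partition of $[n]^p$ into blocks of size at most $D_n=o(n^{p-1})$ such that changing the sign of any one block leaves $U$ unchanged.
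\item\label{a:conc} \textbf{Concentration.} $U$ is $C^2$ and
\[
\sup_{z}\sup_{t\in T_n'}\|\nabla^2U(z+t)-\nabla^2U(z)\|\to0 .
\]
Moreover, $\P(|f(Z)-\E f(Z)|>x)\le2e^{-cx^2}$ for all $x>0$ and all $1$-Lipschitz $f$, with $c>0$ fixed.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:sign}
Assumption~\ref{ass:2} implies Assumption~\ref{ass:1} with $S=\nabla U(Z)$ and
\[
K=\sum_B S_BS_B^\top\ \text{ under \ref{a:sign}},\qquad
K=\E[SS^\top]\ \text{ under \ref{a:conc}}.
\]
In both cases $\sup_{\theta_*,\pi}\E|F_n-F_n^G(K)|\to0$.
\end{theorem}

Condition~\ref{a:sign} involves no mixing or convexity, and $Z$ need not have a mean. Condition~\ref{a:conc} involves no symmetry. It holds, for example, for uniformly convex Markov random fields whose interactions have bounded size and degree and bounded, equicontinuous second derivatives.

\subsection{Application to Orthogonally Invariant Noise}

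Arrange the $N$ entries as an $m\times m'$ matrix with $m\ge m'$, using any bijection of the indices. The usual unfoldings are examples. Call $Z$ \emph{left-invariant} if $OZ$ has the law of $Z$ for every orthogonal $O$, and \emph{bi-invariant} if the same holds for $OZO'$. Define the empirical Fisher information
\[
J=|\nabla U(Z)|^2/N .
\]

\begin{theorem}\label{thm:orth}
Let $p\ge3$, and let the noise be additive and left-invariant with $L$-Lipschitz score, $L$ fixed. Then Assumption~\ref{ass:1} holds with $S=\nabla U(Z)$ and the map $K\colon t\mapsto tS^\top S/m$ on $m\times m'$ matrices. If the noise is bi-invariant and $m'/n\to\infty$, it holds with $K=J\,\Id$.
\end{theorem}

This includes the trace ensembles
\begin{equation}\label{eq:trace}
U(z)=m\sum_i f\big(s_i(z)/\sqrt m\big)+\text{const},
\end{equation}
where $s_i(z)$ are the singular values and $f$ is a fixed even function with Lipschitz derivative for which $e^{-U}$ is integrable. The function $f$ need not be convex.

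For the mutual information, a Gaussian component can replace the regularity assumption.

\begin{theorem}\label{thm:mi}
Let $m\ge m'\ge n\ge3$ and $Z=W+\sigma G$, where $\sigma>0$, $G\sim\normal(0,\Id)$, and $W$ is any bi-invariant random matrix independent of $G$. For every prior $\pi$, with $\theta\sim\pi$ independent of $Z$,
\[
\frac1n\Big|I\big(\theta;a\eta(\theta)+Z\big)-\E\,I_n^G(a^2J)\Big|\le C\Big(\frac{n}{m'}\Big)^{1/4},
\]
where $C$ depends only on $|a|/\sigma$.
\end{theorem}

The singular values of $W$ may have any joint law. For $p\ge4$ the error vanishes for the balanced unfolding $m'=n^{\lfloor p/2\rfloor}$. For $p=3$ one needs an arrangement that splits an index between rows and columns; the $n^2\times n$ unfolding is covered by Theorem~\ref{thm:orth}, but not by Theorem~\ref{thm:mi}. When the error vanishes, $J$ converges in probability to a constant and $\pi$ is a product prior, the Gaussian formula of~\cite{LML} gives the limiting mutual information.

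\begin{proposition}\label{prop:two}
Let $p=2$ and $m=m'=n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is a bi-invariant noise with uniformly Lipschitz score for which the conclusion of Theorem~\ref{thm:main} fails. It fails for both choices of $K$ in Theorem~\ref{thm:orth}, and for $K=\sum_BS_BS_B^\top$ with rows as blocks.
\item There are a fixed $a$, priors $\pi$ and bi-invariant $W$ such that, with $\sigma=1$ and for all large $n$,
\[
I\big(\theta;a\eta(\theta)+Z\big)\le\E\,I_n^G(a^2J)-n/2 .
\]
\end{enumerate}
\end{proposition}

In particular, $o(n^{p-1})$ in \ref{a:sign} cannot in general be weakened to $O(n^{p-1})$.

\section{Proof of Main Results}

We use two standard inequalities, in which $c,C>0$ are absolute constants and $f$ is $\Lambda$-Lipschitz for $|\cdot|$. If $f$ is convex on $[-1,1]^k$ and is evaluated at uniform random signs, then~\cite[Ch.~4]{Ledoux}
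\begin{equation}\label{eq:tal}
\P(|f-\E f|>x)\le Ce^{-cx^2/\Lambda^2}.
\end{equation}
Under Haar measure on $SO(m)\times SO(m')$ with $m\ge m'\ge3$, we have~\cite[Thm.~5.17]{Meckes}
\begin{equation}\label{eq:haar}
\P(|f-\E f|>x)\le 2e^{-cm'x^2/\Lambda^2}.
\end{equation}
On $SO(m)$ alone, \eqref{eq:haar} holds with $m$ in place of $m'$.

\subsection{Proof of Theorem~\ref{thm:main}}

For a finite set $I$, let $\Phi(y)=\log\sum_{i\in I}e^{y_i}$. The following lemma says that a random vector that approximately obeys the Cameron--Martin formula has a Gaussian free energy. The bound does not depend on the size of $I$.

\begin{lemma}\label{lem:cm}
Let $H(x),b(x)\in\R^I$ and a positive semidefinite matrix $\Sigma(x)$, with columns $\Sigma_i(x)$, be measurable functions of $x$. Let $X$ and $X^{i,\pm}$, $i\in I$, be defined on one probability space, where the law of $X^{i,\pm}$ has a positive density $e^{\lambda^{i,\pm}}$ with respect to the law of $X$. Let $0<\epsilon\le1$. Suppose that on an event $\cE$ we have $\max_i\Sigma_{ii}(X)\le v$ and, for each $X'=X^{i,\pm}$,
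\begin{gather*}
\|H(X')-H(X)\mp\epsilon\Sigma_i(X)\|_\infty\le\Delta,\\
\|b(X')-b(X)\|_\infty\le\Delta,\quad\|\Sigma(X')-\Sigma(X)\|_\infty\le\Delta,\\
\lambda^{i,\pm}(X')\le\pm\epsilon H_i(X)+\epsilon^2v+\Delta .
\end{gather*}
Then, with $H,b,\Sigma$ evaluated at $X$ and $\xi\sim\normal(0,\Sigma)$,
\[
\E\big[1_\cE|\Phi(b+H)-\E_\xi\Phi(b+\xi)|\big]\le\frac{8\Delta+2}{\epsilon}+2\epsilon v\log\frac7\epsilon .
\]
\end{lemma}

\begin{proof}
For $\rho\in[0,1)$, put $\tau=\sqrt{1-\rho^2}$, $q_i=\partial_i\Phi$ and
\[
w_i(y;\Sigma)=\E_\xi\, q_i(y+\tau\xi).
\]
These weights are positive and sum to one. Let
\[
W_i(x)=w_i\big(b(x)+\rho H(x);\Sigma(x)\big),
\]
and let $d_i$ be the derivative of $\log w_i(\cdot\,;\Sigma)$ in the direction $\Sigma_i$ at the point $y=b+\rho H$. For $\varphi(\rho)=\E_\xi\Phi(b+\rho H+\tau\xi)$, Gaussian integration by parts gives
\begin{equation}\label{eq:deriv}
\varphi'(\rho)=\sum_iW_i(X)\,(H_i-\rho d_i).
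\end{equation}

We need three properties of the weights. First, $\log q_i$ is $2$-Lipschitz for $\|\cdot\|_\infty$, and hence so is $\log w_i$. Second, $\sum_{j,k}|\partial_j\partial_kq_i|\le6q_i$, so interpolating between two covariances gives
\[
|\log w_i(y;\Sigma')-\log w_i(y;\Sigma)|\le3\|\Sigma'-\Sigma\|_\infty .
\]
Third, the Gaussian shift formula reads
\[
w_i(y+c\Sigma_i;\Sigma)=e^{-c^2\Sigma_{ii}/(2\tau^2)}\,\E_\xi\big[q_i(y+\tau\xi)e^{c\xi_i/\tau}\big],
\]
and the last expectation is log-convex in $c$. The first and third properties show that, on $\cE$ and at $y=b+\rho H$,
\[
\log\frac{w_i(y+c\Sigma_i;\Sigma)}{w_i(y;\Sigma)}\ge cd_i-\min\Big\{\frac{c^2v}{2\tau^2},\,4|c|v\Big\}.
\]
Take $c=\pm\epsilon\rho$. The errors in $b$, $H$ and $\Sigma$ cost at most $7\Delta$. With $r(\rho)=\min\{2\epsilon/(1-\rho),5\}$, we obtain on $\cE$
\begin{multline}\label{eq:each}
\log\frac{W_i(X^{i,\pm})}{W_i(X)}-\lambda^{i,\pm}(X^{i,\pm})\\
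\ge\mp\epsilon(H_i-\rho d_i)-\epsilon v\,r(\rho)-8\Delta .
\end{multline}

Now define
\[
M_\pm=\sum_iW_i(X^{i,\pm})\,e^{-\lambda^{i,\pm}(X^{i,\pm})}.
\]
Changing measure in each term separately gives $\E M_\pm=\sum_i\E W_i(X)=1$. On the other hand, Jensen's inequality with weights $W_i(X)$, together with \eqref{eq:deriv} and \eqref{eq:each}, gives on $\cE$
\[
\log M_\pm\ge\mp\epsilon\varphi'(\rho)-\epsilon v\,r(\rho)-8\Delta .
\]
Since $\E\log(1+M_++M_-)\le\log3<2$, it follows that
\[
\E\big[1_\cE|\varphi'(\rho)|\big]\le(8\Delta+2)/\epsilon+v\,r(\rho).
\]
Integrate over $\rho$ and use $\int_0^1r\le2\epsilon\log(7/\epsilon)$.
\end{proof}

It suffices to prove \eqref{eq:rate}, because under Assumption~\ref{ass:1} we can choose $M$ and $\delta_n$ so that $\liminf\P(\cE)$ is arbitrarily close to one. Let
\[
\tilde F_n=\frac1n\log\int e^{\beta g_K(a\eta(\theta),S+Kt_*)}\pi(\dd\theta).
\]
On $\cE$ we have $|F_n-\tilde F_n|\le\beta\delta_n$. For fixed $n$ and each outcome, $\tilde F_n$ and $F_n^G(K)$ are the limits of their values when $\pi$ is rounded to finer and finer grids. By Fatou's lemma, we may assume in comparing them that $\pi$ has finite support $I$.

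The lemma requires functions of the data, so we first estimate $K$ and $S$. Write $\eta_i=\eta(i)$ for $i\in I\cup\{\theta_*\}$. On $\cE$, for every $t\in T_n$ and $x=X_t$, the matrix
\[
\ell(\eta_i,x)+\ell(\eta_j,x)-\ell(\eta_i+\eta_j,x)
\]
is entrywise within $3n\delta_n$ of $\eta_i\cdot K\eta_j$. Let $\hat K(x)$ be a positive semidefinite matrix whose $\|\cdot\|_\infty$ distance to it is within $1$ of the infimum. Taking the first such matrix in a countable dense set makes $\hat K$ measurable. Then
\[
|\hat K_{ij}(X_t)-\eta_i\cdot K\eta_j|\le7n\delta_n\quad\text{on }\cE .
\]
Put $\kappa=\beta a$ and define, for $i,j\in I$,
\begin{align*}
H_i(x)&=\tfrac\kappa2\big[\ell(t_*+\eta_i,x)-\ell(t_*-\eta_i,x)\big],\\
\Sigma_{ij}(x)&=\kappa^2\hat K_{ij}(x),\\
b_i(x)&=\log\pi(i)+\kappa a_*\hat K_{i\theta_*}(x)-\tfrac12\kappa a\hat K_{ii}(x).
\end{align*}
Take $\epsilon=\sqrt{\delta_n}$, $X=X_{t_*}$ and $X^{i,\pm}=X_{t_*\pm\epsilon\kappa\eta_i}$. These parameters lie in $T_n$ for large $n$. On $\cE$, whenever $t_*+h\in T_n$ and $x=X_{t_*+h}$,
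\begin{align*}
H_j(x)&=\kappa\,\eta_j\cdot(S+Kh)+O(n\delta_n),\\
\ell(t_*+h,x)-\ell(t_*,x)&=S\cdot h+\tfrac12h\cdot Kh+O(n\delta_n).
\end{align*}
Hence the hypotheses of Lemma~\ref{lem:cm} hold with $\Delta=O(n\delta_n)$ and $v=O(n)$. Also $\Phi(b+H)=n\tilde F_n+O(n\delta_n)$ on $\cE$. Since $\sum_{j,k}|\partial_j\partial_k\Phi|\le2$, interpolating between covariances gives $\E_\xi\Phi(b+\xi)=nF_n^G(K)+O(n\delta_n)$ on $\cE$. The lemma now yields \eqref{eq:rate}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sign}}

Call a sequence \emph{negligible} if it is $O(e^{-kn})$ for every $k$. Let $\cV$ be the convex hull of the at most $2^{np}$ tensors $n^{(1-p)/2}s_1\otimes\dots\otimes s_p$ with $s_j\in\{\pm1\}^n$. By multilinearity, $\eta(\theta)\in\cV$ and
\[
\eta(\theta)-\eta(\theta')\in p\|\theta-\theta'\|_\infty\cV .
\]
Therefore $T_n'\subset4A\cV$. For each fixed $\delta>0$, the set $T_n'$ is covered by $e^{O(n)}$ translates of $\delta\cV$ centered in $T_n'$.

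Put $R_z(t)=U(z+t)-U(z)-\nabla U(z)\cdot t$. Then $|R_z(t)|\le L|t|^2/2$. Since $\E e^{U(Z)-U(Z-y)}=1$, the score is sub-Gaussian:
\begin{equation}\label{eq:subg}
\E e^{S\cdot y}\le e^{L|y|^2/2},\qquad y\in\R^N .
\end{equation}

We first assume \ref{a:sign}. Fix $t\in4A\cV$; all estimates will be uniform in $t$. We have $|t|^2\le16A^2n$ and
\[
|t_B|^2\le\mu\coloneqq16A^2D_nn^{1-p}\to0 .
\]

\subsubsection{Bound the quadratic term}
Let $Q(z)=\sum_B(\nabla U(z)\cdot t_B)^2$, so that $Q(Z)=t\cdot Kt$. Linearize the squares with independent standard Gaussians $\gamma_B$ and apply \eqref{eq:subg}:
\begin{equation}\label{eq:Q}
\E e^{Q(Z)/(4L\mu)}\le\prod_B\E e^{\gamma_B^2|t_B|^2/(4\mu)}\le e^{|t|^2/(2\mu)} .
\end{equation}
With $Q_0=64LA^2n$, both $\P(Q>Q_0)$ and $\E[Q1_{\{Q>Q_0\}}]$ are therefore negligible.

\subsubsection{Average over signs}
For $\varepsilon_B\in[-1,1]$, write $\varepsilon t=\sum_B\varepsilon_Bt_B$. The function
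\[
\varepsilon\mapsto R_z(\varepsilon t)+L|\varepsilon t|^2/2
\]
is convex and $2L|t|\sqrt\mu$-Lipschitz. Its second term is constant on sign vectors. Let $\varepsilon$ now consist of uniform random signs, and put $\bar R(z)=\E_\varepsilon R_z(\varepsilon t)$. By symmetry, $\varepsilon Z$ has the law of $Z$, $R_{\varepsilon z}(t)=R_z(\varepsilon t)$ and $\bar R(\varepsilon z)=\bar R(z)$. Thus \eqref{eq:tal} gives
\begin{equation}\label{eq:signs}
\P\big(|R_Z(t)-\bar R(Z)|>\delta n\big)\le Ce^{-c\delta^2n/\mu},
\end{equation}
which is negligible.

\subsubsection{Identify the average}
We show that $\bar R(Z)$ is close to $Q(Z)/2$ by writing $\bar R$ as a divergence. Let $\varepsilon^B$ be $\varepsilon$ with its $B$-th entry replaced by an independent uniform variable on $[-1,1]$. Define
\[
V_B(z)=\int_0^1\lambda\,\E\big[\nabla U(z+\lambda\varepsilon^Bt)\cdot t_B\big]\dd\lambda
\]
and the vector field $V=\sum_BV_Bt_B$. Integrating out the uniform variable shows that the derivative of $V_B$ along $t_B$ is
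\[
\int_0^1\E\big[\varepsilon_B\nabla U(z+\lambda\varepsilon t)\cdot t_B\big]\dd\lambda .
\]
Summing over $B$ gives $\operatorname{div}V=\E_\varepsilon U(\cdot+\varepsilon t)-U=\bar R$.

Replacing $\varepsilon^B$ by $\varepsilon$ changes $V_B$ by at most $L|t_B|^2$. Since the $t_B$ are orthogonal and $\nabla U$ is Lipschitz,
\[
\Big(\sum_B\big(V_B-\tfrac12\nabla U\cdot t_B\big)^2\Big)^{1/2}\le2L|t|\sqrt\mu .
\]
By Cauchy--Schwarz and $|V|^2\le\mu\sum_BV_B^2$,
\begin{equation}\label{eq:V}
\big|\nabla U\cdot V-\tfrac12Q\big|+\sqrt n\,|V|\lesssim\sqrt\mu\,(Q+n).
\end{equation}

Let $\psi=\bar R-\frac12\min\{Q,Q_0\}$. The function $\bar R$ is $L|t|$-Lipschitz and $\sqrt Q$ is $L\sqrt\mu$-Lipschitz. Hence $|\psi|\lesssim n$ and $|\nabla\psi|\lesssim\sqrt n$ almost everywhere. For real $k$, integration by parts against $e^{-U}$ gives
\[
\E\big[\bar R\,e^{k\psi}\big]=\E\big[(\nabla U\cdot V-k\nabla\psi\cdot V)e^{k\psi}\big].
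\]
All terms, and $|V|$ itself, are integrable by \eqref{eq:subg}, so there is no boundary term. Split according to whether $Q\le Q_0$ and use \eqref{eq:V}. For $k$ in any fixed bounded interval,
\[
\big|\E[\psi e^{k\psi}]\big|\lesssim\sqrt\mu\,n\,\E e^{k\psi}+e^{O(n)}\E[Q1_{\{Q>Q_0\}}].
\]
The last term is negligible, while $\E e^{k\psi}\ge e^{-O(n)}$. Dividing by $\E e^{k\psi}$ and integrating in $k$ gives $\log\E e^{k\psi}=o(n)$ for every fixed $k$. By Chernoff's bound, $\P(|\psi(Z)|>\delta n)$ is negligible. Together with \eqref{eq:Q} and \eqref{eq:signs}, this shows that for every $\delta>0$,
\begin{equation}\label{eq:point}
\P\big(|R_Z(t)-\tfrac12t\cdot Kt|>\delta n\big)\ \text{ is negligible.}
\end{equation}

\subsubsection{The case \ref{a:conc}}
Here integration by parts gives $K=\E\nabla^2U(Z)$, so $\|K\|\le L$. The set $T_n'$ is star-shaped about zero. Hence, uniformly for $t\in T_n'$, we have $\E R_Z(t)=\frac12t\cdot Kt+o(n)$ and
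\[
|\nabla_zR_z(t)|=\Big|\int_0^1\!\big(\nabla^2U(z+\lambda t)-\nabla^2U(z)\big)t\,\dd\lambda\Big|=o(\sqrt n).
\]
The concentration hypothesis gives \eqref{eq:point} again.

\subsubsection{Take the supremum}
In both cases $\sup_{t\in\cV}t\cdot Kt/n$ is bounded in $L^2$. Under \ref{a:sign}, this follows from convexity, \eqref{eq:Q} and a union bound over the vertices of $\cV$. In particular \ref{a:scale} holds.

If $t,t'\in T_n'$ and $t-t'\in\delta\cV$, then $R_Z$ and the quadratic form each differ at $t$ and $t'$ by $\delta\cdot O_P(n)$, uniformly. Apply \eqref{eq:point} at the $e^{O(n)}$ centers of the cover and then let $\delta\to0$. This proves \eqref{eq:taylor}.

Finally, $|F_n|\lesssim1+\sup_{t\in\cV}|S\cdot t|/n$, and Jensen's inequality gives $|F_n^G(K)|\lesssim\sup_{t\in\cV}t\cdot Kt/n$. Both bounds are bounded in $L^2$, the first by \eqref{eq:subg}. The convergence in Theorem~\ref{thm:main} therefore holds in $L^1$.\hfill$\square$

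\subsection{Proof of Theorem~\ref{thm:orth}}

Since $p\ge3$, we have $m\ge n^{p/2}\gg n$, so each row has $N/m=o(n^{p-1})$ entries. Changing the sign of a row is a left multiplication by an orthogonal matrix. Thus \ref{a:sign} holds with rows as blocks, and Theorem~\ref{thm:sign} applies with
\[
t\cdot K_0t=\sum_{i=1}^m(S_i\cdot t_i)^2,
\]
where the subscript $i$ denotes a row. It remains to replace $K_0$ by $K$.

By \eqref{eq:subg} and a net argument, $\|S\|\lesssim\sqrt m$ with probability tending to one. Condition on such a $Z$ and replace it by $OZ$, with $O$ Haar on $SO(m)$. This preserves the law of the noise and replaces $S$ by $OS$. It leaves $K\colon t\mapsto tS^\top S/m$ unchanged. For $t\in T_n'$, the function
\[
f(O)=\Big(\sum_i\big((OS)_i\cdot t_i\big)^2\Big)^{1/2}
\]
has Lipschitz constant at most $\|S\|\max_i|t_i|\lesssim\sqrt n$, and $\E f^2=t\cdot Kt\lesssim n$. By \eqref{eq:haar} and $m\gg n$, the probability that $|f^2-t\cdot Kt|>\delta n$ is negligible. The covering argument above gives
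\[
\sup_{t\in T_n'}|t\cdot(K_0-K)t|=o_P(n).
\]
By polarization, $K$ can replace $K_0$ in Assumption~\ref{ass:1}.

In the bi-invariant case, use $OZO'$ instead. The Lipschitz bound has the same order, $J$ is unchanged, and now $\E f^2=J|t|^2$. The deviation probabilities are negligible because $m'\gg n$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mi}}

By scaling, take $\sigma=1$. Constants below depend only on $|a|$. Let $\nu_Z$ be the conditional law of $G$ given $Z$, and let $p_Z=e^{-U}$. Then
\[
\frac{p_Z(Z+y)}{p_Z(Z)}=\int e^{-x\cdot y-|y|^2/2}\,\nu_Z(\dd x),
\]
and $S=\nabla U(Z)=\E[G\mid Z]$. Put $\rho=\sqrt{n/m'}$.

\subsubsection{Interpolate}
Let $\omega=(O,O')$ be Haar on $SO(m)\times SO(m')$, acting by $\omega t=OtO'$. Let $\theta_*\sim\pi$, $t_*=a\eta(\theta_*)$ and $G'\sim\normal(0,\Id)$, with $\omega,\theta_*,G',W,G$ independent. Fix $j\in[0,2]$. For $s\in[0,1]$ and $r=\sqrt{j(1-s^2)}$, we observe $\omega$ and
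\[
Y=s\,\omega t_*+Z,\qquad Y'=rt_*+G' .
\]
With $u=t_*-a\eta(\theta)$, the information density between $\theta_*$ and the observations is
\begin{gather*}
\varphi(s)=-\log\iint e^{\mathcal H}\,\nu_Z(\dd x)\,\pi(\dd\theta),\\
\mathcal H=-s\,x\cdot\omega u-r\,G'\cdot u-\tfrac12(s^2+r^2)|u|^2 .
\end{gather*}
By bi-invariance, $\E\varphi(1)$ is the mutual information in the theorem. The variable $\varphi(0)$ is independent of $Z$ and has mean $I_n^G(a^2j)$.

Any information density satisfies $\P(\varphi<-y)\le e^{-y}$. Jensen's inequality gives $\varphi\le sS\cdot\omega\bar u+rG'\cdot\bar u+O(n)$, where $\bar u=\int u\,\dd\pi$. Since $\E[SS^\top]\preceq\Id$, we obtain
\begin{equation}\label{eq:l2}
\E\varphi(s)^2\lesssim n^2 .
\end{equation}

Write $\langle\cdot\rangle$ for the Gibbs average over $(x,\theta)$, with superscripts for independent replicas. Under this measure, $(Z-x,\theta)$ follows the posterior law of $(W,\theta_*)$. Hence
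\[
G^1=x^1+s\,\omega u^1
\]
is a posterior sample of $G$, and is itself standard Gaussian. In particular $\E\langle\|x\|^4\rangle\lesssim m^2$.

\subsubsection{Integrate by parts}
Let $h=x\cdot\omega u$, and let $\partial_{ik}$ differentiate $O$ along the rotation generated by $e_ie_k^\top-e_ke_i^\top$. Then $\sum_{i<k}\partial_{ik}^2h=-(m-1)h$. Define
\[
\Gamma_{12}=\frac{\sum_{i<k}\partial_{ik}h^1\,\partial_{ik}h^2}{m-1}=\frac{M^1\cdot\big(M^2-(M^2)^\top\big)}{m-1},
\]
where $M=x(\omega u)^\top$. Define $\Gamma_{11}$ in the same way with one replica repeated. Integrating by parts in $O$ and in $G'$ gives, for any event indicator $\chi$ depending only on $Z$,
\begin{align}
\E[\chi\langle h\rangle]&=-s\,\E[\chi\langle\Gamma_{11}-\Gamma_{12}\rangle],\label{eq:ibp1}\\
\E[\chi\langle G'\cdot u\rangle]&=-r\,\E[\chi\langle|u|^2-u^1\cdot u^2\rangle].\label{eq:ibp2}
\end{align}
Since $rr'=-sj$, for $s<1$ we have
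\begin{equation}\label{eq:ds}
\frac{\dd}{\dd s}\E[\chi\varphi]=s\,\E\big[\chi\big\langle|u|^2-\Gamma_{11}+\Gamma_{12}-j\,u^1\cdot u^2\big\rangle\big].
\end{equation}

\subsubsection{Replace $\Gamma$ by its Haar average}
Hold $(x^1,x^2,u^1,u^2)$ fixed and put $\Lambda=n\|x^1\|\|x^2\|/m$. As a function of $\omega$, $\Gamma_{12}$ is bounded by $O(\Lambda)$ and is $O(\Lambda)$-Lipschitz. Its Haar average is
\[
\bar\Gamma_{12}=\E_\omega[h^1h^2]=(x^1\cdot x^2)(u^1\cdot u^2)/N .
\]
Let $\zeta=(\Gamma_{12}-\bar\Gamma_{12})/\Lambda$, with $\zeta=0$ if $\Lambda=0$. By \eqref{eq:haar}, $\E_\omega e^{cm'\zeta^2}\le2$.

The replicas depend on $\omega$, but they carry only $O(n)$ information about it. Indeed, $\omega$ is independent of $(Z,\theta_*,G')$, and $\nu_Z\otimes\pi$ does not involve $\omega$. So this information is at most twice the expected relative entropy of the Gibbs measure with respect to $\nu_Z\otimes\pi$:
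\[
I(\omega;x^1,x^2,u^1,u^2)\le2\,\E[\langle\mathcal H\rangle+\varphi]\lesssim n .
\]
The last step uses \eqref{eq:l2}, \eqref{eq:ibp1}, \eqref{eq:ibp2} and $\E\langle\Lambda^2\rangle\lesssim n^2$. The Donsker--Varadhan inequality now gives $\E\langle\zeta^2\rangle\lesssim n/m'$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gamma}
\E\langle|\Gamma_{12}-\bar\Gamma_{12}|\rangle\lesssim n\rho .
\end{equation}
The same argument applies to $\Gamma_{11}$.

\subsubsection{Identify the noise overlap}
Let $S'=\langle G^1\rangle$, and let $\Sigma$ be the posterior covariance of $G$. As functions of $G$, with $(W,\theta_*,\omega,G')$ fixed, they satisfy
\[
\nabla S'=\Id-\Sigma,\qquad\nabla\varphi=S'-S .
\]
We apply the radial identity $\E[G\cdot\nabla f]=\E[(|G|^2-N)f]$ twice. All terms are integrable, by \eqref{eq:l2} and because posterior samples of $G$ are Gaussian.

With $f=G\cdot S'$, the identity gives
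\[
\E[G\cdot\Sigma G]=N-\E\big[(|G|^2-N-1)\,G\cdot S'\big]\lesssim N^{3/2}.
\]
The left side equals $\E[\tr\Sigma^2+S'\cdot\Sigma S']$. The posterior variance of $G^1\cdot G^2$ is $\tr\Sigma^2+2S'\cdot\Sigma S'$. Therefore
\[
\E\big\langle(G^1\cdot G^2-|S'|^2)^2\big\rangle\lesssim N^{3/2}.
\]

Next, $S=\E[G\mid Z,\theta_*,\omega,G']$, and the observations are functions of these variables. So $\E[G\cdot(S-S')]=\E|S-S'|^2$. With $f=\varphi$, the identity and \eqref{eq:l2} give
\[
\E|S-S'|^2=-\E[(|G|^2-N)\varphi]\lesssim n\sqrt N .
\]
Finally, $|x^1-G^1|\lesssim\sqrt n$ and $\sqrt N\ge m'$. Combining these estimates,
\begin{equation}\label{eq:overlap}
\E\Big\langle\Big|\frac{|x|^2}N-1\Big|+\Big|\frac{x^1\cdot x^2}N-J\Big|\Big\rangle\lesssim\rho .
\end{equation}

\subsubsection{Sum over values of $J$}
Insert \eqref{eq:gamma} and \eqref{eq:overlap} into \eqref{eq:ds} and integrate. Continuity at $s=1$ follows from \eqref{eq:l2}. We obtain
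\[
\big|\E[\chi\varphi(1)]-\E[\chi]\,I_n^G(a^2j)\big|\lesssim n\rho+n\,\E[\chi|J-j|].
\]
Split $[0,2)$ into $k$ equal intervals and add the interval $[2,\infty)$. For each interval, let $j$ be its left endpoint and let $\chi$ indicate that $J$ lies in it. By Jensen's inequality,
\[
\E(J-2)_+\le\E(|G|^2/N-2)_+\lesssim N^{-1/2}.
\]
The variable $\varphi(1)$ does not depend on $j$, and $I_n^G$ is $n/2$-Lipschitz by the I-MMSE relation~\cite{GSV}. Summing over the intervals gives
\[
\big|\E\varphi(1)-\E I_n^G(a^2J)\big|\lesssim n(k\rho+1/k).
\]
Choose $k=\lceil\rho^{-1/2}\rceil$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:two}}

\subsubsection{Part (i)}
Take $f(x)=x^2/2+(|x|-3)_+^2$ in \eqref{eq:trace}. A standard Gaussian matrix has norm $(2+o_P(1))\sqrt n$. Hence the law of $Z$ is within $o(1)$ of the Gaussian law in total variation, and $S=Z$ with probability tending to one.

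Let $\theta_*=0$, $\beta=1$, $a=A=6$, and let $\pi$ be the point mass at the all-ones vector, with signal $\eta$. For each of the three choices of $K$, we have $\eta\cdot K\eta=n+o_P(n)$. Thus $F_n^G(K)=-18+o_P(1)$. However, $\|Z-6\eta\|\ge(4-o_P(1))\sqrt n$, so $F_n\le-19+o_P(1)$.

\subsubsection{Part (ii)}
Fix a small $\epsilon>0$. Let $a=\epsilon^{-2}$ and $k=\lfloor\epsilon n\rfloor$, and let $\pi$ be uniform on $\{\pm1\}^n$. Take $W=cW_0$, where $W_0=G_1G_2^\top$ and $G_1,G_2$ are independent $n\times(n-k)$ Gaussian matrices. Let $P$ and $P'$ project onto the left and right kernels of $W_0$. We first let $c\to\infty$ with $n$ fixed.

Write $Y=cW_0+E$ with $E=a\eta(\theta)+G$. Let $\mathsf B(Y)$ collect the entries outside the lower right $k\times k$ block. Observing $Y$ is equivalent to observing $\mathsf B(Y)/c$ and the $k\times k$ Schur complement of $Y$. Since $\mathsf B(W_0)$ has a density, $(\mathsf B(Y)/c,\theta,G)$ converges in total variation to $(\mathsf B(W_0),\theta,G)$.

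The Schur complement is the lower right block of $G$ plus a function of the remaining variables, and this function converges pointwise. Hence the joint law of $\theta$ and the two observed quantities also converges in total variation. The limit of the Schur complement is a linear function of $E$ whose kernel is the tangent space $\{E:PEP'=0\}$. As $\theta$ takes finitely many values,
\[
I(\theta;Y)\to I(\theta;PEP'\mid W_0).
\]
In the limiting Gaussian channel, the input is a $k\times k$ matrix of rank at most one and norm at most $a\sqrt n$. Such matrices have a $\sqrt{\epsilon n}$-net of size $(Ca/\sqrt\epsilon)^{2k}$. Conditioning on the nearest net point gives
\[
I(\theta;PEP'\mid W_0)\le2k\log\frac{Ca}{\sqrt\epsilon}+\frac{\epsilon n}2\lesssim n\epsilon\log\frac1\epsilon .
\]

Next, let $R$ be $Z$ minus its best approximation of rank $n-k$. Then $|R|\le|G|$ and $R\to PGP'$ almost surely as $c\to\infty$. Thus $G\cdot R/|R|-|R|\to0$ in $L^1$. Since $R$ is a function of $Z$,
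\[
|S|\ge\E\big[G\cdot R/|R|\bigm| Z\big]=|PGP'|+o_P(1),
\]
and $|PGP'|^2$ is chi-squared with $k^2$ degrees of freedom.

Choose $c=c_n$ large enough. Then $I(\theta;Y)\lesssim n\epsilon\log(1/\epsilon)$, while $a^2J\ge1/(2\epsilon^2)$ with probability tending to one. For this prior, $\lim_nI_n^G(\lambda)/n\to\log2$ as $\lambda\to\infty$~\cite{DAM}. Since $\log2>1/2$, a small enough $\epsilon$ proves the claim.\hfill$\square$

\section{Conclusion and Future Work}

A uniform quadratic expansion of the true log-likelihood, at the scale of Assumption~\ref{ass:1}, is enough for free energy universality. For additive noise with Lipschitz score, a sign symmetry on small blocks produces this expansion. For bi-invariant noise with a Gaussian component, the spectrum affects the leading-order mutual information only through the Fisher information once both matrix dimensions are much larger than $n$. This regime is available for tensors of order at least three and not for matrices.

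Three questions remain. The first is whether similar conclusions hold when the noise is invariant only under a separate rotation of each mode, where concentration is no longer faster than the entropy of the parameter space. The second is to allow mismatch in the shape of the noise density. The third is to verify Assumption~\ref{ass:1}, which is not restricted to additive noise, for hypergraphs with dependent edges.

\end{document}
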